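# A Half-Iterate Law for the Length of Samples That Identify Recursive Functions

Claude

*Autonomous unpublished manuscript*

A total recursive function can be identified from a long enough initial segment by choosing a shortest program that fits the segment. This paper asks how long the segment must be for functions with $n$-bit programs on an optimal universal machine, and whether another rule of the same computational power needs less. Let $B$ be the busy beaver function relative to the halting problem. For the shortest-program rule, and for Schubert's representative samples of total functions, the worst-case length is $B(n\pm O(1))$. This is far from the best possible. There is a limiting recursive rule that settles on a single correct program for every total recursive function, and whose worst-case sample length $b$ satisfies $b(b(n))\le B(n+10\log n)$ for all large $n$. Every such rule has $b(b(n))>B(n-6\log n)$ for infinitely many $n$. In this sense the best sample length is a functional square root of $B$. If the final program must have at most $h(n)+O(1)$ bits, with $h$ recursive and strictly increasing, the best sample length for these rules is $B(h^{-1}(n)\pm O(1))$. Finally, on any acceptable machine with an effective length measure, an oracle that computes $\emptyset'$ can convert programs into representative samples if and only if it computes $\emptyset''$. This sharpens a conjecture of Schubert.

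## 1. Introduction

Gold (1965) showed that no algorithm identifies all total recursive functions from their values. An oracle for the halting problem removes the obstacle, since it allows one to select a shortest program consistent with the data. Schubert (1974) studied this form of the simplicity principle. He called a finite part of a function a *representative sample* if all its minimal programs compute the function, and proved that such samples always exist. He showed that their length has no recursive bound in terms of program length, and conjectured that they cannot be found from a program even in the limit.

Two questions lie behind these results. How much of a function with an $n$-bit program must be seen before the simplicity principle identifies it? And is the simplicity principle the best way to use the data? Gold (1967) observed that no method is faster than identification by enumeration on one target without being slower on another. That leaves open the comparison of worst cases among targets of a given program length, which is the comparison made here.

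Section 2 defines the second busy beaver function $B$. Section 3 shows that representative samples of total functions have worst-case length $B(n\pm O(1))$. The lower bound applies to every limiting recursive rule whose final programs are within a constant of minimal length.

Section 4 shows that longer programs permit shorter samples, and determines the rate of exchange. For example, allowing final programs of twice the minimal length reduces the sample length to $B(n/2\pm O(1))$.

Section 5 contains the main result, which concerns limiting recursive rules with no restriction on program length. For a suitable rule, the sample length function *composed with itself* is at most about $B$. No rule keeps this composition substantially below $B$ for all large $n$. Section 6 determines which oracles above $\emptyset'$ solve Schubert's conversion problems.

The closest earlier work concerns the size of inferred programs. Meyer (1972) proved that the set of strict minimal indices has the degree of $\emptyset''$. Freivalds (1975) introduced identification by programs within a recursive function of minimal size. Kinber (1977) showed that this is impossible for the functions of finite support; see also Chen (1982). The qualitative form of Schubert's conjecture can be deduced from that theorem, and Lemma 2 below adapts the diagonal method of this line of work. Ambainis, Case, Jain, and Suraj (2004) considered size bounds computable in the limit. The pooling of programs in Section 4 is a form of the amalgamation used by Freivalds and Wiehagen (1979) and Case and Smith (1983). Short programs that follow branches of an enumerable tree also appear in Durand, Shen, and Vereshchagin (2002).

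Adleman and Blum (1991) showed that the oracles which permit identification of all recursive functions are the high ones. Ryabko (2005) showed that computable predictors using random examples have no computable sample bound in terms of program length. Hernández-Orallo and Telle (2018) studied the number of examples needed to teach a shortest-program learner. To my knowledge, the growth rates obtained here have not been determined before.

## 2. Generalization Rules and the Second Busy Beaver Function

Programs are binary strings, and $\phi_p$ is the partial function from $N$ to $N$ computed by $p$ on a fixed machine $U$. The machine is assumed to be *optimal* (Schnorr, 1974). This means that for every effective family $\psi_w$ of partial recursive functions indexed by binary strings, one can compute from $w$ a program $p$ with $\phi_p=\psi_w$ and $|p|\le |w|+c$, where $c$ depends only on the family.

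Logarithms are to base 2. The letter $c$ denotes constants, which may differ between occurrences. Numbers are written in binary. A tuple $\langle u,\dots,v,w\rangle$ is coded by doubling the bits of each component except the last, and ending each doubled component with 01.

Following Schubert, $p$ is a *program for* $\psi$ if $\psi\subseteq\phi_p$. The least length of such a program is $K(\psi)$, and programs of that length are *minimal*. A finite sequence is regarded as a function on an initial segment of $N$, and $f[t]$ denotes $f(0),\dots,f(t-1)$. A *finite-set function* is a total 0–1 function with finitely many 1's.

**Definition.** A finite $\xi\subseteq\psi$ is a *representative sample* of $\psi$ if every minimal program for $\xi$ is a program for $\psi$. Its *length* is the least $t$ exceeding all its arguments. Let $L(n)$ be the least $t$ such that every total $f$ with $K(f)\le n$ has a representative sample of length at most $t$.

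**Definition.** A *rule* is a total map $R$ from finite sequences to programs. It *settles on $f$ by $t$* if $R(f[t])$ is a program for $f$ and $R(f[t'])=R(f[t])$ for all $t'\ge t$. This program is its *final program* for $f$. A rule is *complete* if it settles on every total recursive function. Its *sample length* $b_R(n)$ is then the least $t$ by which it settles on all total $f$ with $K(f)\le n$.

A rule is *limiting recursive* if $R(\sigma)=\lim_s R_s(\sigma)$, where $R_s(\sigma)$ is recursive in $s$ and $\sigma$. Equivalently, $R$ is recursive in the halting problem $\emptyset'$.

*Remarks.* (i) The function $b_R$ is nondecreasing.

(ii) The *shortest-program rule* $R_{\min}$ returns the lexicographically first minimal program for its argument. It is limiting recursive. If $f[t]$ contains a representative sample of $f$, then $f[t']$ and $f$ have the same minimal programs for all $t'\ge t$. Hence $R_{\min}$ is complete and $b_{R_{\min}}(n)\le L(n)$.

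**Definition.** Let $\gamma(q)$ be the least argument at which $\phi_q$ is undefined, with $\gamma(q)=\infty$ if $\phi_q$ is total. For real $x$ put
$$B(x)=\max\{\gamma(q): |q|\le x,\ \gamma(q)<\infty\},$$
where the maximum of the empty set is 0.

Let $\gamma_s(q)$ be the largest $z\le s$ such that $q$ halts within $s$ steps on every argument below $z$. This approximation is recursive and nondecreasing in $s$, and it tends to $\gamma(q)$.

Restricted to its finite values, $\gamma$ is partial $\emptyset'$-recursive. The following standard fact is a converse. Together they show that $B$ is, up to a constant shift of its argument, the busy beaver function for machines with a halting oracle (cf. Aaronson, 2020).

**Lemma 1.** *Let $\Phi$ be a partial $\emptyset'$-recursive function from strings to numbers. From $w$ one can compute a program $q$ with $|q|\le |w|+c$ such that, whenever $\Phi(w)$ is defined,*
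$$\Phi(w)\le\gamma(q)\le B(|w|+c).$$

*Proof.* There is a recursive predicate $Q$ such that $\Phi(w)=t$ iff $\exists u\,\forall v\,Q(w,t,u,v)$. Let $\psi_w(z)$ halt iff for all $t,u\le z$ there is a $v$ for which $Q(w,t,u,v)$ fails. If $\Phi(w)=t$, then $\psi_w(z)$ is defined for $z<t$ and undefined for large $z$. Optimality supplies $q$ with $\phi_q=\psi_w$. ∎

In particular, every $\emptyset'$-recursive function $F$ satisfies
$$F(n)\le B(\log n+c)\qquad(n\ge1). \tag{1}$$

Let $T_\ell$ be the tree of finite sequences $\tau$ with $K(\tau)\le\ell$. It is recursively enumerable, uniformly in $\ell$. Call a node an *offshoot* if it is the root or has a sibling in $T_\ell$.

The tree is a union of fewer than $2^{\ell+1}$ chains, and a finite tree with $r$ leaves has at most $2r-1$ offshoots. Thus $T_\ell$ has fewer than $2^{\ell+2}$ offshoots. They can be enumerated effectively, and $\emptyset'$ can tell when the enumeration is finished.

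Let $S(\ell)$ be the maximum of $\ell$ and the lengths of all offshoots of $T_0,\dots,T_\ell$. Then $S$ is nondecreasing and $\emptyset'$-recursive, and
$$\text{two incomparable members of }T_\ell\text{ first differ at an argument below }S(\ell). \tag{2}$$

## 3. Lengths of Representative Samples

The lower bounds rest on a construction that produces a finite-set function $f$ together with a partial function $g$ imitating it. The data are a binary string $\sigma_0$, a recursive nondecreasing sequence $m_s$, and a recursive condition $C(s,\sigma)$. At stage $s$, apply the first applicable clause below.

(I) If some program of length at most $m_s$ is seen, within $s$ steps on each argument, to be a program for $\sigma_s0$, put $\sigma_{s+1}=\sigma_s1$.

(II) If $C(s,\sigma_s)$ holds, put $\sigma_{s+1}=\sigma_s0$.

(III) Put $\sigma_{s+1}=\sigma_s$.

The union $g$ of the $\sigma_s$ is partial recursive, uniformly in the data. Let $f=g$ if $g$ is total. Otherwise let $f$ be $g$ followed by zeros.

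**Lemma 2.** *Suppose $m_s$ has a finite limit $m$. Then clause (I) is applied $J<2^{m+1}$ times, and $f$ is a finite-set function computable from the data and $J$. If $C(s,\sigma_s)$ holds infinitely often, then $g=f$. Otherwise $K(f)>m$.*

*Proof.* A program that triggers (I) has the value 0 at an argument where $g$ has the value 1, so it never triggers (I) again. This bounds $J$. To compute $f$, run the construction until (I) has been applied $J$ times, and extend the resulting string by zeros.

If $C(s,\sigma_s)$ holds infinitely often, then $g$ is total. Otherwise $g$ is finite. In that case a program for $f$ of length at most $m$ would be a program for $g0$. It would trigger (I) after $\sigma_s$ had reached $g$, which is impossible. ∎

For a limiting recursive rule $R$ and a program $q$, the *construction against $R$* uses $\sigma_0=q$ and the condition
$$C(s,\sigma):\qquad |\sigma|<\gamma_s(q),\quad\text{or else}\quad |R_s(\sigma[\gamma_s(q)])|>m_s .$$

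**Lemma 3.** *In the construction against $R$, suppose that $m=\lim m_s$ and $z=\gamma(q)$ are finite. Put $e=R(f[z])$. Then either*

(a) *$|e|>m$ and $g=f$, or*

(b) *$|e|\le m<K(f)$.*

*Proof.* If $g$ had length less than $z$, the condition would hold at all late stages and $g$ would be total. So $f[z]\subseteq g$. At all late stages, therefore, $C(s,\sigma_s)$ holds iff $|e|>m$. Apply Lemma 2. ∎

Thus a long answer from the rule makes the function simple, while a short answer makes it complex.

**Definition.** Let $h:N\to N$ be recursive and strictly increasing, and let $h^{-1}(n)$ be the least $k$ with $h(k)\ge n$. A complete rule is *$h$-bounded* if there is a constant $d_0$ such that its final program for each total recursive $f$ has length at most $h(K(f))+d_0$.

**Theorem 1.** *For every complete, limiting recursive, $h$-bounded rule $R$ there is a constant $c$ such that $b_R(n)>B(h^{-1}(n)-c)$ for all large $n$.*

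*Proof.* For a program $q$ of length $k$, run the construction against $R$ with the constant sequence $m_s=m=h(k+d)$. The data are determined by $\langle d,q\rangle$. Hence $K(g)\le k+2\log d+c_0$, with $c_0$ independent of $d$ and $q$. Fix $d$ so large that $K(g)\le k+d-d_0$.

Suppose $z=\gamma(q)$ is finite. In case (a) of Lemma 3, the final program for $f$ has length at most
$$h(k+d-d_0)+d_0\le m<|e|.$$
In case (b), $e$ is not a program for $f$. In neither case has $R$ settled on $f$ by $z$.

It remains to bound $K(f)$. Run the constructions for all $q$ of length $k$ in parallel. List their $2^k$ initial strings, and then every string produced by clause (I), in order of appearance. A program that triggers (I) in the construction for $q$ computes a sequence beginning with $q$. Each program therefore does so at most once in all these constructions together. The list has fewer than $2^k+2^{m+1}\le2^{m+2}$ entries, and $f$ is one of them followed by zeros.

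A position in the list, written with exactly $m+2$ bits, determines $m$, then $k$, and then the entry. Consequently, for some integer $c_1$,
$$K(f)\le m+c_1\le h(k+d+c_1).$$
Put $c=d+c_1+1$ and choose $q$ attaining $B(h^{-1}(n)-c)$. Then $k+d+c_1<h^{-1}(n)$, so $K(f)<n$ and $b_R(n)>\gamma(q)$. ∎

**Corollary 1.1.** *There is a constant $c$ such that, for all large $n$,*
$$B(n-c)<b_{R_{\min}}(n)\le L(n)\le B(n)+1 .$$

*Proof.* The first inequality is Theorem 1 with $h(n)=n$. For the last, let $f$ be total with $K(f)\le n$, and let $e$ be a program of length at most $n$ that is not a program for $f$. Its first failure is either an undefined value, at $\gamma(e)\le B(n)$, or a wrong value, at an argument below $S(n)$ by (2). By (1), $S(n)\le B(n)$ for large $n$. Hence $f[B(n)+1]$ is representative. ∎

## 4. Relations Between Program Length and Sample Length

The last proof locates the weakness of the shortest-program rule. Programs that give wrong values are exposed before $S(n)$. The long delay comes from programs that give correct values for a long time and then fail to halt. The remedy is to pool a shortest program with longer ones that may continue where it stops.

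**Lemma 4.** *From $\ell$ and a sequence $\sigma\in T_\ell$ of length $S(\ell)$, the oracle $\emptyset'$ can compute a program $P_\ell(\sigma)$ of length at most $\ell+c$ with the following properties. For every total $f$ extending $\sigma$:*

(a) *If $K(f)\le\ell$, then $P_\ell(\sigma)$ is a program for $f$.*

(b) *If $\ell\le n$ and $K(f)\le n$, then the first failure of $P_\ell(\sigma)$ on $f$, if any, is below $S(n)$ or at $\gamma(P_\ell(\sigma))$.*

*Proof.* Let $\tau$ be the longest offshoot of $T_\ell$ that is a prefix of $\sigma$. The nodes extending $\tau$ form a chain. Otherwise, take the shortest branching node extending $\tau$. Its length is less than $S(\ell)$, so $\sigma$ passes through it and through one of its children. That child is a longer offshoot, contrary to the choice of $\tau$.

The position of $\tau$ in the enumeration of offshoots, written with exactly $\ell+2$ bits,ests determines $\ell$ and $\tau$. Let $P_\ell(\sigma)$ recover $\tau$ from this string and then repeatedly append the first value found that keeps the sequence in $T_\ell$. It computes the union of the chain, which gives (a). Part (b) follows from (2), since $T_\ell\subseteq T_n$. ∎

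For $|p|\le\ell$ with $\gamma(p)\ge S(\ell)$, define
$$\Gamma(p,\ell)=\gamma\bigl(P_\ell(\phi_p[S(\ell)])\bigr)$$
when this is finite. Otherwise leave $\Gamma(p,\ell)$ undefined. The function $\Gamma$ is partial $\emptyset'$-recursive. This is the source of the saving: the point where the pool stops can be found from $p$ and $\ell$, which may together take far fewer than $\ell$ bits.

**Definition.** Let $H$ be strictly increasing. Suppose that $H(k)=\lim_t H_t(k)$, where $H_t(k)\ge k$ is $\emptyset'$-recursive in $t$ and $k$. For a sequence $\sigma$ of length $t$, call $k\le t$ *eligible* if, with $\ell=H_t(k)$,

1. $S(\ell)\le t$;
2. $K(\sigma[S(\ell)])\le k$;
3. $P_\ell(\sigma[S(\ell)])$ is a program for $\sigma$.

The *pooling rule* returns $P_\ell(\sigma[S(\ell)])$ for the least eligible $k$. If there is no eligible $k$, it returns a fixed program.

All three conditions are decidable with $\emptyset'$, so the pooling rule is limiting recursive.

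**Lemma 5.** *Suppose that $n$ and $t_0$ satisfy the following conditions.*

(i) *$t_0\ge S(H(n))$.*

(ii) *$H_t(k)=H(k)$ for all $k\le n$ and $t\ge t_0$.*

(iii) *$t_0>\Gamma(p,H(k))$ whenever $H(k)<n$, $|p|\le k$, and this value is defined.*

*Then the pooling rule settles by $t_0$ on every total $f$ with $K(f)\le n$. Its final program has length at most $H(n)+c$.*

*Proof.* Consider $f[t]$ with $t\ge t_0$. For $k\le n$, condition 1 holds and condition 2 does not depend on $t$. The number $n$ is eligible by Lemma 4(a).

Let $k\le n$ satisfy condition 2, put $\ell=H(k)$, and let $p$ be a program for $f[S(\ell)]$ with $|p|\le k$. If $P_\ell(f[S(\ell)])$ is a program for $f$, then $k$ is eligible for every $t\ge t_0$. If it is not, then $\ell<n$ by Lemma 4(a). By Lemma 4(b), it fails below $S(n)$ or at $\Gamma(p,\ell)$, and so below $t_0$. In this case $k$ is ineligible for every $t\ge t_0$.

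The least eligible $k$ is therefore constant from $t_0$ on, is at most $n$, and yields a program for $f$. ∎

**Theorem 2.** *For every strictly increasing recursive $h$ there is a complete, limiting recursive, $h$-bounded rule $R$ with $b_R(n)\le B(h^{-1}(n)+c)$.*

*Proof.* Use the pooling rule with $H_t=H=h$, and put $j=h^{-1}(n)$.

If $h(k)<n$ and $|p|\le k$, then $k$ and $p$ are determined by the string $0^{k-|p|}1p$, whose length is $k+1\le j$. Lemma 1 gives $\Gamma(p,h(k))+1\le B(j+c)$ whenever the left side is defined. Lemma 1 also gives
$$S(h(n))\le S(h(h(j)))\le B(j+c).$$
Thus Lemma 5 applies with $t_0=B(j+c)$. Taking $n=K(f)$ in that lemma shows that the rule is $h$-bounded. ∎

Theorems 1 and 2 match, up to an additive constant in the argument of $B$.

## 5. The Half-Iterate Law

The exchange just established suggests $b\approx B\circ h^{-1}$. It cannot be exploited without limit, because a rule must produce its long program from the short sample it has seen. One therefore expects $h$ to be at most about $b$. Setting $h=b$ leads to the equation $b\circ b=B$. The next two theorems make both sides of this equation precise.

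**Theorem 3.** *There is a complete limiting recursive rule whose sample length $b$ satisfies, for all large $n$,*
$$b(b(n))\le B(n+10\log n)\qquad\text{and}\qquad b(n)\le B(5\log n).$$

*Proof.* Put $\lambda(k)=k+\lfloor7\log(k+1)\rfloor$. Define $H(0)=1$ and, for $n\ge1$,
$$H(n)=\max\Bigl(\{2H(n-1),\,S(H(n-1))\}\cup\{B(\lambda(k)): k<n,\ H(k)\le n\}\Bigr). \tag{3}$$
Then $H$ is strictly increasing and $H(k)\ge2^k$. For $n\ge1$ let $\kappa(n)$ be the largest $k$ with $H(k)\le n$. We have
$$\kappa(n)\le\log n,\qquad H(n)\ge B(\lambda(\kappa(n))).$$

Let $B_t(x)$ be the maximum of those $\gamma(q)$ with $|q|\le x$ and $\gamma(q)\le t$. It is $\emptyset'$-recursive for integer $x$, and it equals $B(x)$ when $t\ge B(x)$. Define $H_t$ by the recursion (3), with $B_t$ and $H_t$ in place of $B$ and $H$. Then
$$t\ge B(\lambda(\kappa(n)))\quad\Longrightarrow\quad H_t(k)=H(k)\ \text{ for all }k\le n. \tag{4}$$
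Indeed, suppose the two recursions agree before some step $n'\le n$. At that step they consult the same indices $k$, all at most $\kappa(n)$, and for these $B_t(\lambda(k))=B(\lambda(k))$.

Use the pooling rule for these functions. We verify Lemma 5 with $t_0=H(n+1)$ for large $n$. Condition (i) follows from (3), and (ii) follows from (4).

For (iii), first let $k$ be large, so that $\lambda(\kappa(k))\le2\log k$. Choose a program $a$ attaining $B(2\log k)$. By (4),
$$H(k)=H_{\gamma(a)}(k). \tag{5}$$
Hence $\Gamma(p,H(k))$ is the value of a fixed partial $\emptyset'$-recursive function at $\langle k,a,p\rangle$. For $|p|\le k$, this string has length at most $k+6\log k+6$. Lemma 1 therefore gives
$$\Gamma(p,H(k))\le B(\lambda(k))$$
for all large $k$, whenever the left side is defined. If also $H(k)<n$, then $B(\lambda(k))\le H(n)<t_0$ by (3). The finitely many remaining $k$ contribute finitely many values of $\Gamma$, all below $t_0$ once $n$ is large. This proves (iii).

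The rule is thus complete, and
$$b(n)\le H(n+1)\quad\text{for all large }n. \tag{6}$$
By (5), $H(n+1)$ is computable with $\emptyset'$ from a string $\langle n+1,a\rangle$ of length $4\log n+O(1)$. Lemma 1 gives $b(n)\le B(5\log n)$ for large $n$.

Applying (6) twice gives
$$b(b(n))\le H(H(n+1)+1)\le H(H(n+2)).$$
Now $\kappa(H(n+2))=n+2$. Choose $a$ attaining $B(\lambda(n+2))$, and put $t=\gamma(a)$. By (4),
$$H(H(n+2))=H_t(H_t(n+2)).$$
The right side is computable with $\emptyset'$ from $\langle n,a\rangle$, whose length is at most $n+9\log n+O(1)$. Lemma 1 completes the proof. ∎

**Theorem 4.** *The sample length $b$ of every complete limiting recursive rule satisfies*
$$b(b(n))>B(n-6\log n)\quad\text{for infinitely many }n.$$

*Proof.* Let $R$ be the rule. Suppose first that $b(k)>B(\log k)$ for all large $k$. Applying (1) to $F(j)=2^{2^{j+1}}$ shows that $B(\log n)\ge2^n$ for large $n$. Hence
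$$b(b(n))>B(\log b(n))\ge B(n)$$
for large $n$, and we are done. We may therefore assume that
$$b(k)\le B(\log k)\quad\text{for infinitely many }k. \tag{7}$$

Let $\mu(x)$ be the greatest length of $R(\sigma)$ over binary strings $\sigma$ with $|\sigma|\le x$. This function is $\emptyset'$-recursive. By Lemma 1 there is a recursive sequence of programs $q_x$ with $\mu(x)\le\gamma(q_x)<\infty$. Define
$$F_s(x)=4x+1+\sum_{y\le x}\gamma_s(q_y),\qquad F(x)=\lim_sF_s(x).$$
The approximation is recursive and nondecreasing in both variables. Its limit is $\emptyset'$-recursive, with $F(x)\ge\mu(x)$ and $F(x)>4x$.

Take a large $k$ satisfying (7), and a program $a$ attaining $B(\log k)$. Using superscripts for iteration, put
$$Y_n=F^{(2n)}(\gamma(a)).$$
Then $b(k)\le Y_k$. The main step is the following implication, valid for all $n\ge k$:
$$b(n)\le Y_n\quad\Longrightarrow\quad b(Y_{n+1})>B(n-5\log n). \tag{8}$$

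To prove it, choose $q$ attaining $B(n-5\log n)$, and put $z=\gamma(q)$. Run the construction against $R$ with
$$m_s=F_s^{(2n+1)}(\gamma_s(a)).$$
This sequence is recursive and nondecreasing, with limit $m=F(Y_n)\ge2n$.

The data are determined by $\langle n,a,q\rangle$. Since $|a|\le\log n$, this string has length at most $n-\log n+6$. The optimality constant does not depend on $n$, $a$, or $q$. Thus $K(g)\le n$, provided $k$ was chosen large enough. Supplying also the number $J$ of Lemma 2 gives
$$K(f)\le2n+m+c\le4m<F(m)=Y_{n+1},$$
again for $k$ large enough.

Put $e=R(f[z])$. Suppose case (a) of Lemma 3 holds. Then $f=g$ and $K(f)\le n$, so $R$ settles on $f$ by $b(n)$. Hence $e=R(f[\min(z,b(n))])$, and
$$|e|\le\mu(b(n))\le F(Y_n)=m.$$
This contradicts (a). So case (b) holds, and $e$ is not a program for $f$. Since $K(f)\le Y_{n+1}$, it follows that $b(Y_{n+1})>z$. This proves (8).

The inequality $b(n)\le Y_n$ cannot hold for all $n\ge k$. If it did, (8) would give
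$$B(n-5\log n)<b(Y_{n+1})\le Y_{Y_{n+1}}\qquad(n\ge k).$$
For fixed $a$, the right side is a $\emptyset'$-recursive function of $n$, contrary to (1).

There is consequently an $n\ge k$ with $b(n)\le Y_n$ and $b(n+1)>Y_{n+1}$. For this $n$, (8) yields
$$b(b(n+1))\ge b(Y_{n+1})>B(n-5\log n)\ge B\bigl(n+1-6\log(n+1)\bigr).$$
As $k$ can be arbitrarily large, the theorem follows. ∎

*Remarks.* (i) The proofs of Theorems 1 and 4 use only finite-set functions. Both theorems remain true if the rule need settle only on these functions and its sample length is taken over them alone.

(ii) The saving in Theorem 3 requires the oracle. Suppose a *recursive* rule settles on all finite-set functions. Given $q$, build a sequence by appending 0 at each stage $s$. Whenever $\gamma_{s+1}(q)>\gamma_s(q)$, also search for a binary extension that changes the rule's output, and append it. The search succeeds, since the rule settles on different programs for $\sigma000\cdots$ and $\sigma100\cdots$. If $0<\gamma(q)<\infty$, the result is a finite-set function $f$ with $K(f)\le|q|+c$ on which the rule has not settled by $\gamma(q)$. The sample length of the rule therefore exceeds $B(n-c)$ for large $n$.

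## 6. Solvability Questions Concerning Samples and Programs

Optimality of the machine is not needed for the last result. Call a machine *acceptable* if its programs can be translated recursively to and from those of $U$, preserving the partial function computed. Call a length measure *effective* if it is recursive and the finitely many programs of each length can be listed effectively. In the statement below, $\phi_x$, $K$, and rules refer to the chosen machine and measure.

**Theorem 5.** *Fix an acceptable machine with an effective length measure, and an oracle $A\ge_T\emptyset'$. The following are equivalent.*

(a) *$A\ge_T\emptyset''$.*

(b) *$A$ computes a representative sample of $\phi_x$ from $x$.*

(c) *$A$ computes a minimal program for $\phi_x$ from $x$.*

(d) *Some complete $A$-recursive rule has an $A$-recursive upper bound on its sample length.*

(e) *There are an $A$-recursive function $h$ and a partial $A$-recursive function that converts every program for a finite-set function $f$ into a program for $f$ of length at most $h(K(f))$.*

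*Proof.* Assume (a). The relation $\phi_x\subseteq\phi_e$ is $\Pi_2$, so $A$ decides it. For each $e$ with $|e|\le|x|$ for which it fails, find an element of $\phi_x$ outside $\phi_e$. As in Schubert's Theorem 1, these elements form a representative sample. This proves (b).

For (d), let the rule return the first total program that fits the data, in order of length. The oracle can list the total programs of length at most $n$ and find a segment that distinguishes their different functions. The rule settles on each of these functions by the end of that segment.

Statement (b) implies (c), since $\emptyset'$ finds a minimal program for a finite sample. Statement (c) implies (e).

If (d) holds with rule $R$ and bound $\beta$, convert a program $x$ for $f$ into $R(f[\beta(|x|)])$. This equals $R(f[\beta(K(f))])$. So (e) holds, with $h(n)$ the greatest length of $R(\sigma)$ over binary strings of length $\beta(n)$.

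Finally assume (e). We may take $h$ to be nondecreasing. Translation changes lengths by recursively bounded amounts, so we may also assume that the machine is $U$. We show that $A$ decides whether a given $\phi_q$ is total.

If $h(4j)\ge B(j)$ for almost all $j$, then $A$ computes an upper bound for $B$. It can then use $\emptyset'$ to test whether $\phi_q$ is defined on all arguments up to that bound, which decides totality.

Otherwise, given $q$, the oracle can search successfully for a number $j\ge|q|+c$ and a program $a$ with
$$|a|\le j,\qquad h(4j)<\gamma(a)<\infty.$$
Run the construction of Lemma 2 with $\sigma_0$ empty, $m_s=\gamma_s(a)$, and the condition $|\sigma|<\gamma_s(q)$. The data are determined by $\langle a,q\rangle$, so $K(g)\le4j$ if $c$ is large enough. Using $\emptyset'$, find $J$ and hence a program for $f$. Apply the conversion in (e) to this program.

If $\phi_q$ is total, then $g=f$, and the result has length at most $h(4j)<\gamma(a)$. If $\phi_q$ is not total, then $K(f)>\gamma(a)$, and the result has length greater than $\gamma(a)$. The two cases are thereby distinguished. ∎

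Taking $A=\emptyset'$ shows that neither of Schubert's two conversion problems is solvable in the limit on these machines. Adleman and Blum's theorem allows every high oracle to identify all total recursive functions. Theorem 5 shows that, above $\emptyset'$, bounding the necessary data as well requires the full degree of $\emptyset''$.

## 7. Concluding Remarks

On an optimal machine, choosing shortest programs identifies total functions after $B(n\pm O(1))$ values in the worst case. A rule with the same oracle can do so after a number of values that grows only as a functional square root of $B$, and Theorem 4 shows that this description cannot be improved beyond logarithmic terms in the argument of $B$. The price is a longer final program. For recursive bounds on its length, Theorems 1 and 2 give the price exactly, up to additive constants.

The lower bounds depend on the requirement that a rule settle on one program, as the shortest-program rule does. If a rule may keep replacing one correct program by another, it can return $P_\ell(\sigma[S(\ell)])$ for the largest $\ell$ with $S(\ell)\le|\sigma|$, and it is then correct from $S(n)$ on. It remains open whether the logarithmic terms in Theorems 3 and 4 can be replaced by constants, and what the corresponding lengths are for partial functions.
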